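\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\oP}{\overline P}
\newcommand{\uP}{\underline P}
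\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\large\bf Strong Solutions of the Stochastic Isaacs Equation for Constrained Zero-Sum Linear-Quadratic Games with Jumps in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
We consider zero-sum stochastic linear-quadratic games with a state of arbitrary dimension, bounded random coefficients and finite jump intensity. The controls take values in closed convex sets containing the origin. Both players act on the drift, the diffusion and the jumps, and the noise may degenerate. Under the uniform convexity--concavity condition alone, we prove that the value field is a strong solution of the fully nonlinear stochastic Isaacs equation. It is the only strong solution lying between the two one-player values. One version of the saddle point of its Hamiltonian represents the open-loop saddle points for all initial data. The main step is to show that two opposite Legendre transforms of the value field are submartingales, and that this forces an It\^o decomposition. The same transform gives an Evans--Krylov theorem for a class of nonconvex Isaacs equations. For cone constraints, deterministic H\"older coefficients and noise that is nondegenerate away from the origin, the value is then a classical solution away from the origin, and there is a closed-loop saddle point that is Lipschitz in the state before the terminal time.

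\section{Introduction}

Let $(\Omega,\cF,\PP)$ carry a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times U_0$. Here $U_0$ is a Borel subset of a Euclidean space, and $N$ has intensity $\nu(dz)dt$ with $\nu(U_0)<\infty$. Write $\widetilde N$ for the compensated measure, $(\cF_t)$ for the augmented natural filtration, and $\EE_t=\EE[\,\cdot\,|\cF_t]$. The state takes values in $\RR^n$ and solves
\begin{equation}\label{state}
dX=b(r,X,u)\,dr+\sum_{j=1}^d\sigma_j(r,X,u)\,dW_j+\int_{U_0}\gamma(r,z,X(r-),u)\,\widetilde N(dr,dz),\qquad X(t)=\xi,
\end{equation}
where, for $v=(v_1,v_2)\in\RR^{m_1}\times\RR^{m_2}$,
\[
b=A(r)x+B(r)v,\qquad \sigma_j=C_j(r)x+D_j(r)v,\qquad \gamma=E(r,z)x+F(r,z)v .
\]
Let $\Pi_k\subseteq\RR^{m_k}$ be closed and convex with $0\in\Pi_k$, and put $\Pi=\Pi_1\times\Pi_2$. Player $k$ chooses $u_k$ in the set $\cU_k$ of square-integrable predictable $\Pi_k$-valued processes. Player 1 minimizes, and Player 2 maximizes,
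\[
J(t,\xi;u)=\EE_t\Big[\int_t^T\ell(r,X,u)\,dr+X(T)^\top GX(T)\Big],\qquad
\ell(r,x,v)=x^\top Qx+2v^\top Sx+v^\top Rv .
\]

\noindent\textbf{Problem (C-ZLQJ)$_n$.} For every initial pair $(t,\xi)$, find a saddle point of $J(t,\xi;\cdot)$ on $\cU_1\times\cU_2$, and express it as a feedback determined by a backward equation.
\medskip

Fleming and Souganidis \cite{FS} identified the values of Markovian zero-sum games as viscosity solutions of Isaacs equations. For unconstrained linear-quadratic (LQ) games with deterministic coefficients, Sun \cite{Su} proved that uniform convexity--concavity (UCC) makes the Riccati equation solvable. With random coefficients and one unconstrained player, the matrix Riccati equation was solved by Tang \cite{T03,T15}. The indefinite case is due to Sun, Xiong and Yong \cite{SXY}, and with jumps to Ding, Wen, Xiong and Zhang \cite{DWXZ}.

Under cone constraints the value is positively homogeneous, so it is determined by its restriction to the unit sphere. For $n=1$ the sphere has two points, which leads to the extended Riccati equations of Hu and Zhou \cite{HZ}. The game results of Zhang and Xu \cite{ZX} and of Tang, Li and Xiong \cite{TLX} also concern a scalar state. The latter paper is our starting point. It obtains the open-loop saddle point under UCC. Its feedback representation needs additional sign and size conditions on the weights. Its existence theorem for the Riccati system further requires that Player 2 does not control the jumps and that the Hamiltonian has no cross term between the players.

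For $n\ge2$ the unknown is a random function of $x$. The Riccati system must then be replaced by a fully nonlinear backward stochastic partial differential equation of the type introduced by Peng \cite{Pe}. Viscosity solutions of such equations are studied by Qiu \cite{Q} for one player, and by Qiu and Zhang \cite{QZ} and Buckdahn, Li and Li \cite{BLL} for games. A feedback, however, involves the Hessian of the value and the gradient of its martingale integrand, and a viscosity solution supplies neither. The Sobolev solutions of \cite{Pe,MDST} concern one player and nondegenerate, uncontrolled diffusion. Games bring a further obstacle: the equation is neither convex nor concave. Even deterministic uniformly elliptic equations of this kind can have nonclassical solutions \cite{NV}, and classical solvability is known only for special classes, such as those in \cite{CC,Co,SW}.

Our contributions are as follows. First, for bounded coefficients and under UCC, the value field is a strong solution of the stochastic Isaacs equation in every dimension. It is unique among the strong solutions lying between the one-player values, and it gives a feedback representation of all open-loop saddle points (Theorem \ref{main}). We know of no earlier strong solvability theorem for a degenerate stochastic Isaacs equation in several dimensions with controlled diffusion. Second, as special cases, UCC alone implies the solvability of the Riccati system of \cite{TLX} and of the matrix Riccati equation of the unconstrained game (Corollary \ref{riccati}). Third, we prove an Evans--Krylov theorem for Isaacs equations in which the maximizer enters the volatility affinely and satisfies a concavity condition (Theorem \ref{EK}). For cones, deterministic H\"older coefficients and noise that is nondegenerate off the origin, it yields a closed-loop saddle point (Theorem \ref{closed}).

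The central difficulty is to show that the value $V(t,x)$ is a semimartingale in $t$ with an absolutely continuous drift. For one player, comparison with the zero control gives a submartingale, which is the starting point of \cite{T15}. In a game the drift has no sign, and it grows quadratically in the gradient of the martingale integrand. We place the Hessian of $V$ between those of two one-player quadratic forms, extending the matrix comparison in \cite{Su}. The two gaps are convex functions, and \emph{both} of their Legendre transforms turn out to be submartingales. Each transform is a decreasing functional of the other, and this excludes a singular drift.

Convex duality in stochastic control goes back to Bismut \cite{Bi}. In elliptic theory, convexity in the inverse Hessian appears in \cite{ALL}, and Legendre transforms have been used to obtain Evans--Krylov estimates, for example in \cite{SW}. Our uniqueness proof adapts the contact-set argument of Bony \cite{Bo}.

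Section 2 contains notation and an It\^o--Wentzell formula. Section 3 studies the open-loop game. Section 4 proves the main theorem from a decomposition of the value field, which is established in Section 5. Section 6 treats classical solutions.

\section{Preliminaries}

We write $\nabla$ for the spatial gradient, $\BB_\rho$ for the ball of radius $\rho$ about $0$, and $\langle\cdot,\cdot\rangle$ for the $L^2(\RR^n)$ pairing. A symmetric matrix $P$ is identified with the function $P[x]=x^\top Px$. Put
\[
\|u\|_{t,s}^2=\EE_t\int_t^s|u|^2dr,\qquad \Var_tY=\EE_t|Y-\EE_tY|^2,\qquad \cO_\rho=\Omega\times[0,T]\times\BB_\rho .
\]
Integrals over $\cO_\rho$ refer to $d\PP\,dt\,dx$. The space $L^q_\loc$ consists of the predictable fields that belong to $L^q(\cO_\rho)$ for every $\rho$. The letters $K$ and $c$ denote positive deterministic constants that may change from line to line.

Let $\cC_K$ be the set of $\varphi\in C^1(\RR^n)$ such that $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla\varphi$ is $K$-Lipschitz. This set is compact in $C^1_\loc$. Conditional expectations of continuous fields are taken continuous in $x$. For $0<\e\le1$, a superscript $\e$ denotes convolution in $x$ with $\chi_\e=\e^{-n}\chi(\cdot/\e)$, where $\chi$ is a smooth even probability density supported in $\BB_1$. Thus $|\varphi^\e-\varphi|\le K\e^2$ for $\varphi\in\cC_K$.

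We shall use the following change of variables. If a Borel map $\pi:\BB_\rho\to\BB_{\rho'}$ has an $L$-Lipschitz left inverse, then
\begin{equation}\label{cov}
\int_{\BB_\rho}\varphi(\pi(q))\,dq\le L^n\int_{\BB_{\rho'}}\varphi(p)\,dp\qquad\text{for Borel }\varphi\ge0 .
\end{equation}

\begin{assume}\label{bdd}
The coefficients $A,B,C_j,D_j,E,F,Q,S,R$ are bounded and predictable, jointly with $z$ in the case of $E$ and $F$. The matrix $G$ is bounded and $\cF_T$-measurable. The matrices $Q,R,G$ are symmetric.
\end{assume}

With $h=s-t$, the usual estimates for \eqref{state} give
\begin{equation}\label{sde}
\EE_t\sup_{t\le r\le s}|X(r)-\xi|^2\le K\big(h|\xi|^2+\|u\|_{t,s}^2\big),\qquad
|\EE_tX(s)-\xi|\le K\big(h|\xi|+\sqrt h\,\|u\|_{t,s}\big).
\end{equation}
Every square-integrable martingale is a constant plus an integral against $(W,\widetilde N)$, with a predictable integrand valued in $\mathbb K=\RR^d\times L^2(\nu)$; see \cite{TL}. In particular, its predictable bracket is absolutely continuous, and it does not jump at predictable times.

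\begin{definition}
An \emph{It\^o field} is an adapted c\`adl\`ag process $\Phi$ with values in some $\cC_K$ such that
\begin{equation}\label{field}
d\Phi(t,x)=-a(t,x)\,dt+\sum_j\Lambda_j(t,x)\,dW_j+\int_{U_0}\Gamma(t,z,x)\,\widetilde N(dt,dz).
\end{equation}
Here $a\in L^1_\loc$ and $\Lambda,\nabla\Lambda\in L^2_\loc$, while $\Gamma$ is predictable with $\Phi(t-,\cdot)+\Gamma(t,z,\cdot)\in\cC_K$. The identity is required after pairing with each test function. Equivalently, its integrated form holds for every $t$, almost surely, for a.e.\ $x$.
\end{definition}

For an It\^o field, with $\Phi$ evaluated at $t-$, set
\begin{align*}
\cL^v\Phi={}&b\cdot\nabla\Phi+\sum_j\Big(\tfrac12\sigma_j^\top\nabla^2\Phi\,\sigma_j+\sigma_j\cdot\nabla\Lambda_j\Big)\\
&+\int_{U_0}\Big[(\Phi+\Gamma)(x+\gamma)-(\Phi+\Gamma)(x)-\gamma\cdot\nabla\Phi(x)\Big]\nu(dz),
\qquad \cA^v\Phi=\cL^v\Phi-a .
\end{align*}
These expressions are defined for a.e.\ $(\omega,t,x)$ and all $v$. The expressions $\cL^v\Phi^\e$ and $\cA^v\Phi^\e$ are formed from $(\Phi^\e,a^\e,\Lambda^\e,\Gamma^\e)$ and are continuous in $(x,v)$.

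\begin{lemma}\label{IW}
Let Assumption \ref{bdd} hold, let $\Phi$ be an It\^o field, and fix $\e$.

\textup{(a)} Let $X$ solve \eqref{state} with a square-integrable control and bounded $\xi$. If $\theta\ge t$ is a stopping time and $X$ is bounded on $[t,\theta)$, then
\[
\EE_t\Phi^\e(\theta,X(\theta))-\Phi^\e(t,\xi)=\EE_t\int_t^\theta\cA^{u(r)}\Phi^\e(r,X(r))\,dr .
\]

\textup{(b)} For a.e.\ $t$ and every $\rho$, the state with constant control $v$ satisfies
\[
h^{-1}\big(\EE_t\Phi^\e(t+h,X(t+h))-\Phi^\e(t,\xi)\big)\longrightarrow\cA^v\Phi^\e(t,\xi)\quad\text{in }L^1(\Omega)\text{ as }h\downarrow0,
\]
uniformly over $\cF_t$-measurable $\xi,v$ bounded by $\rho$.
\end{lemma}

\begin{proof}
(a) Apply the product rule to $\Phi(r,y)\chi_\e(X(r)-y)$ and integrate in $y$, using the stochastic Fubini theorem. The result is the stated drift plus a local martingale. If $X\in\BB_\rho$ before $\theta$, the drift is bounded by
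\[
K_{\e,\rho}\big(1+|u|^2+\|a\|_{L^1(\BB_{\rho+1})}+\|\nabla\Lambda\|^2_{L^2(\BB_{\rho+1})}\big),
\]
which is integrable. Also $|\Phi^\e(r,X(r))|\le K(1+\sup|X|^2)$. The stopped local martingale therefore has an integrable supremum, so it is a martingale.

(b) Let $t$ be a Lebesgue point of the map $r\mapsto\cA^\cdot\Phi^\e(r,\cdot)$, with values in $L^1(\Omega;C(\overline\BB_k\times\overline\BB_k))$, for every integer $k$. Take $k$ so large that one jump from $\BB_{\rho+1}$ lands in $\BB_{k-2}$. Let $\theta$ be the minimum of $t+h$ and the exit time from $\BB_k$. An exit requires two jumps or a displacement of the continuous part by $1/2$. Hence $\PP(\theta<t+h)=O(h^2)$. Since $\sup|X|$ has bounded eighth moment, replacing $t+h$ by $\theta$ costs $O(h^{3/2})$ in $L^1$. Now use (a), the choice of $t$, and \eqref{sde}.
\end{proof}

\section{Open-loop solvability and the value field}

\begin{assume}[UCC]\label{ucc}
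There is $\delta>0$ such that, for all unconstrained square-integrable predictable $u_1,u_2$,
\[
J(0,0;u_1,0)\ge\delta\|u_1\|_{0,T}^2,\qquad J(0,0;0,u_2)\le-\delta\|u_2\|_{0,T}^2 .
\]
\end{assume}

Assumptions \ref{bdd} and \ref{ucc} are in force from now on. For a stopping time $\theta\ge t$ and an $\cF_\theta$-measurable function $\varphi$, write
\[
I^\varphi_{t,\theta}(\xi;u)=\EE_t\Big[\int_t^\theta\ell(r,X,u)\,dr+\varphi(X(\theta))\Big].
\]

\begin{proposition}\label{open}
For each $t$ and $\xi\in L^2(\cF_t)$ there is a unique saddle point $u^*=u^{t,\xi}$ on $(t,T]$. It satisfies $u^{t,0}=0$ and $\|u^{t,\xi}-u^{t,\xi'}\|_{t,T}\le K|\xi-\xi'|$. Its restriction to $(s,T]$ is $u^{s,X^*(s)}$, where $X^*$ is its state. There is an $\cF_t$-measurable continuous function $V(t,\cdot)$ with $J(t,\xi;u^{t,\xi})=V(t,\xi)$. Moreover, for $u_k\in\cU_k$ and every stopping time $\theta\ge t$ with finitely many values,
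\begin{equation}\label{dpp}
I^{V(\theta)}_{t,\theta}(\xi;u_1^*,u_2)+\delta\|u_2-u_2^*\|^2_{t,\theta}\le V(t,\xi)\le I^{V(\theta)}_{t,\theta}(\xi;u_1,u_2^*)-\delta\|u_1-u_1^*\|^2_{t,\theta}.
\end{equation}
\end{proposition}

\begin{proof}
We begin as in \cite[Section 3]{TLX}. By UCC, the map $\mathfrak F=(\nabla_{u_1}\EE J,-\nabla_{u_2}\EE J)$ is strongly monotone in $u$. It is also linear and bounded in $(\xi,u)$. Thus $u\mapsto\mathrm{Proj}_{\cU_1\times\cU_2}(u-\lambda\mathfrak F)$ is a contraction for small $\lambda>0$. Its fixed point is Lipschitz in $\xi$ and vanishes for $\xi=0$. The fixed-point equation is the variational inequality that characterizes saddle points of $\EE J$. Expanding the quadratic functional gives \eqref{dpp} in expectation for $\theta=T$, with $J(t,\xi;u^*)$ as the middle term.

Changing controls or initial states only on an event of $\cF_t$ gives the conditional statements. Changing controls only after time $s$, and using uniqueness, gives the restriction property. The values at $\xi$ and $\xi'$ differ by at most $K(|\xi|+|\xi'|)|\xi-\xi'|$. This gives a continuous $V(t,\cdot)$, and approximation by simple $\xi$ gives the substitution rule.

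For general $\theta$, let $X$ be the state of $(u_1,u_2^*)$. On $\{\theta=s\}$, replace $u_1$ after time $s$ by $u_1^{s,X(s)}$. The remaining cost is then at most $V(s,X(s))$. So the case $\theta=T$ implies the right inequality in \eqref{dpp}. The left one is symmetric.
\end{proof}

Let $\underline V$ and $\overline V$ be the values for the constraints $\Pi_1\times\{0\}$ and $\{0\}\times\Pi_2$. These are one-player values, and \eqref{dpp} gives $\underline V\le V\le\overline V$.

We also need two quadratic barriers. Consider the game with constraint $\{0\}\times\RR^{m_2}$ and weight $R+\frac\delta2I$, and the game with constraint $\RR^{m_1}\times\{0\}$ and weight $R-\frac\delta2I$. Both satisfy UCC with $\delta/2$, and their saddle points are linear in $x$. Their values are therefore quadratic forms $\oP(t)$ and $\uP(t)$ with bounded adapted matrices. By \eqref{dpp}, for all unconstrained controls,
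\begin{equation}\label{bar}
I_{t,s}^{\oP(s)}(\xi;0,u_2)+\tfrac\delta2\|u_2\|_{t,s}^2\le\oP(t)[\xi],\qquad
I_{t,s}^{\uP(s)}(\xi;u_1,0)-\tfrac\delta2\|u_1\|_{t,s}^2\ge\uP(t)[\xi].
\end{equation}
We call a function of $(u_1,u_2)$ \emph{$\frac\delta2$-convex--concave} if it remains convex in $u_1$ after subtracting $\frac\delta2\|u_1\|^2$, and concave in $u_2$ after adding $\frac\delta2\|u_2\|^2$.

\begin{lemma}\label{sand}
The functions $V(t,\cdot)-\uP(t)$ and $\oP(t)-V(t,\cdot)$ are convex, and $V(t,\cdot)\in\cC_K$. For $\varphi=V(s,\cdot)$ or $\varphi=V^\e(s,\cdot)$, the map $u\mapsto I^\varphi_{t,s}(\xi;u)$ is $\frac\delta2$-convex--concave.
\end{lemma}

\begin{proof}
Fix $u_1$. The quadratic part of $(x,u_2)\mapsto J(t,x;u_1,u_2)-\oP(t)[x]$ is nonpositive by \eqref{bar} with $s=T$. So this map is jointly concave. Let $x=(x'+x'')/2$ and $\bar u_2=(u_2^{t,x'}+u_2^{t,x''})/2$. Then
\begin{align*}
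V(t,x)-\oP[x]&\ge J(t,x;u_1^{t,x},\bar u_2)-\oP[x]\\
&\ge\tfrac12\sum_{y=x',x''}\big(J(t,y;u_1^{t,x},u_2^{t,y})-\oP[y]\big)\ge\tfrac12\sum_{y=x',x''}\big(V(t,y)-\oP[y]\big).
\end{align*}
Thus $\oP-V$ is convex, and symmetrically so is $V-\uP$. Together with $|V|\le K|x|^2$, this gives $V(t,\cdot)\in\cC_K$.

Finally,
\[
I^\varphi_{t,s}+\tfrac\delta2\|u_2\|_{t,s}^2=\big(I_{t,s}^{\oP(s)}+\tfrac\delta2\|u_2\|_{t,s}^2\big)+\EE_t\big(\varphi-\oP(s)\big)(X(s)).
\]
The first term is concave in $u_2$ by \eqref{bar} with $\xi=0$. The second is concave because $\varphi-\oP(s)$ is concave and $X(s)$ is affine in $u_2$. The argument for $u_1$ is the same.
\end{proof}

\begin{lemma}\label{step}
For $t<s$,
\[
\|u^{t,x}\|_{t,s}^2+|V(t,x)-\EE_tV(s,x)|\le K\big((s-t)|x|^2+\Var_t\nabla V(s,x)\big).
\]
\end{lemma}

\begin{proof}
Let $m^2$ be the quantity in parentheses and put $I=I_{t,s}^{V(s)}(x;\cdot)$. Let $X^0$ be the uncontrolled state, and let $Y=X-X^0$. Then
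\[
I'(0)u=\EE_t\Big[\int_t^s2\big(Y^\top Q+u^\top S\big)X^0dr+\nabla V(s,X^0(s))\cdot Y(s)\Big].
\]
Split $\nabla V(s,X^0(s))$ into $\EE_t\nabla V(s,x)$, which is bounded by $K|x|$, and a remainder of conditional $L^2$ norm at most $Km$. Applying \eqref{sde} to $Y$ gives $|I'(0)u|\le Km\|u\|_{t,s}$. Taylor's formula and the same splitting give $|I(0)-\EE_tV(s,x)|\le Km^2$. With $u^*=u^{t,x}$, Lemma \ref{sand} and \eqref{dpp} yield
\begin{align*}
V(t,x)+\delta\|u_1^*\|_{t,s}^2&\le I(0,u_2^*)\le I(0)+Km\|u_2^*\|_{t,s},\\
V(t,x)-\delta\|u_2^*\|_{t,s}^2&\ge I(u_1^*,0)\ge I(0)-Km\|u_1^*\|_{t,s}.
\end{align*}
Subtracting gives $\|u^*\|_{t,s}\le Km$. Hence $|V(t,x)-I(0)|\le Km^2$.
\end{proof}

\section{The stochastic Isaacs equation and open-loop saddle points}

For an It\^o field $\Phi$, define the Hamiltonian $H_\Phi(t,x,v)=\ell(t,x,v)+\cL^v\Phi(t,x)$. The stochastic Isaacs equation of the game is
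\begin{equation}\label{isaacs}
\left\{\begin{aligned}
d\Phi(t,x)&=-\min_{v_1\in\Pi_1}\max_{v_2\in\Pi_2}H_\Phi(t,x,v)\,dt+\sum_j\Lambda_j(t,x)\,dW_j+\int_{U_0}\Gamma(t,z,x)\,\widetilde N(dt,dz),\\
\Phi(T,x)&=x^\top Gx .
\end{aligned}\right.
\end{equation}

\begin{definition}
A \emph{strong solution} of \eqref{isaacs} is an It\^o field $\Phi$ with $\Phi(T,x)=x^\top Gx$ for which there is $\Theta\in L^2_\loc$ with the following property. For a.e.\ $(\omega,t,x)$, the point $\Theta(t,x)$ is a saddle point of $H_\Phi(t,x,\cdot)$ on $\Pi$, and $a(t,x)=H_\Phi(t,x,\Theta(t,x))$.
\end{definition}

\begin{theorem}\label{main}
Let Assumptions \ref{bdd} and \ref{ucc} hold.

\textup{(i)} The value field $V$ has a modification that is a strong solution of \eqref{isaacs}. Almost everywhere, $H_V(t,x,\cdot)$ is $\frac\delta2$-convex--concave, and its unique saddle point satisfies $|\Theta|\le K(|x|+|\nabla\Lambda|)$.

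\textup{(ii)} There is a predictable version of $\Theta$ such that, for every $t$ and $\xi\in L^2(\cF_t)$, the open-loop saddle point and its state satisfy
\[
u^{t,\xi}(s)=\Theta(s,X^*(s-))\qquad d\PP\,ds\text{-a.e.\ on }\Omega\times(t,T].
\]

\textup{(iii)} Every strong solution $\Phi$ with $\underline V\le\Phi\le\overline V$ equals $V$.
\end{theorem}

\begin{remark}
The optimal state may remain in a Lebesgue-null set, so the choice of version in (ii) matters. One version works for all initial data. In this generality we do not assert uniqueness for the closed-loop state equation; see Theorem \ref{closed} for a case where it holds. Uniqueness is also stated within a restricted class for the one-player Riccati equation in \cite{DWXZ}.
\end{remark}

The proof uses Theorem \ref{decomp}, which is proved independently of this section. That theorem says that $V$ has a modification which is an It\^o field, and that for every $\rho$
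\begin{equation}\label{slide}
\sup_{0<h<T}\ \frac1h\int_0^{T-h}\!\!\int_{\BB_\rho}\EE|\nabla V(t+h,x)-\nabla V(t,x)|^2dx\,dt<\infty .
\end{equation}
We fix this modification and its coefficients $(a,\Lambda,\Gamma)$, and write $H=H_V$ and $H^\e=\ell+\cL^vV^\e$. By right-continuity and dominated convergence, \eqref{dpp} extends to all stopping times. We first establish two lemmas.

\begin{lemma}\label{ham}
For a.e.\ $(\omega,t)$, the functions $H^\e(t,x,\cdot)$ are $\frac\delta2$-convex--concave for all $x$ and $\e$. So is $H(t,x,\cdot)$ for a.e.\ $x$. The latter has a unique saddle point $\Theta$ on $\Pi$. It is predictable and satisfies $|\Theta|\le K(|x|+|\nabla\Lambda|)$, and $H^*:=H(\cdot,\cdot,\Theta)$ belongs to $L^1_\loc$.
\end{lemma}

\begin{proof}
By Lemma \ref{sand}, the quotient $h^{-1}\big(I_{t,t+h}^{V^\e(t+h)}(x;v)-V^\e(t,x)\big)$ is $\frac\delta2$-convex--concave in the constant control $v$. By Lemma \ref{IW}(b) and Lebesgue differentiation of the running cost, it converges to $H^\e-a^\e$ for a.e.\ $t$. This proves the first claim for rational parameters, and continuity gives it for all of them. Letting $\e\to0$ at Lebesgue points of $\nabla^2V$ and $\nabla\Lambda$ proves the claim for $H$.

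The map $(\nabla_{v_1}H,-\nabla_{v_2}H)$ is thus strongly monotone. It is Lipschitz in $v$, and its value at $v=0$ is bounded by $K(|x|+|\nabla\Lambda|)$. The projection iteration of Proposition \ref{open}, now performed in $\Pi$, gives a unique predictable saddle point with the stated bound. Hence $|H^*|\le K(|x|^2+|\nabla\Lambda|^2)$.
\end{proof}

By Proposition \ref{open} and \eqref{sde}, the map $(t,x)\mapsto u^{t,x}1_{(t,T]}$ into $L^2(d\PP\,dr)$ is right-continuous in $t$ and Lipschitz in $x$. We may therefore choose these controls, and the states below, jointly measurable in $(t,x)$. For fixed $\rho$, write
\[
\cM_h[Y]=\frac1h\int_0^{T-h}\!\!\int_{\BB_\rho}\EE\,Y(t,x)\,dx\,dt .
\]

\begin{lemma}\label{ident}
We have $a=H^*$ a.e. Moreover, for every $\rho$,
\begin{equation}\label{local}
\lim_{h\downarrow0}\cM_h\Big[\int_t^{t+h}|u^{t,x}(r)-\Theta(r,x)|\,dr\Big]=0 .
\end{equation}
\end{lemma}

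\begin{proof}
Put $\Upsilon=H^*-a$. Fix $\rho$ and $k\ge1$, and set $\e=\sqrt h/k$. For a.e.\ $x$, the process $\Theta_1(\cdot,x)$ belongs to $\cU_1$. Let $X$ be the state from $(t,x)$ under $(\Theta_1(\cdot,x),u_2^{t,x})$, and let
\[
\theta=(t+h)\wedge\inf\{r\ge t:|X(r)-x|>k\sqrt h\}.
\]
Lemma \ref{step} and \eqref{slide} give the first bound below. The second then follows from \eqref{sde} and Chebyshev's inequality:
\begin{equation}\label{exit}
\cM_h\Big[\int_t^{t+h}\big(|u^{t,x}(r)|^2+|\Theta(r,x)|^2\big)dr\Big]\le K,\qquad \cM_h[t+h-\theta]\le K/k^2 .
\end{equation}
Here and in the rest of the proof, $K$ is independent of $h$ and $k$.

Define
\[
\varpi_h(r,x)=\sup_{|y-x|\le k\sqrt h}\Big|\max_{v_2\in\Pi_2}H^\e(r,y,\Theta_1(r,x),v_2)-a^\e(r,y)-\Upsilon(r,x)\Big|.
\]
We claim that $\varpi_h\to0$ in $L^1(\cO_\rho)$ as $h\to0$. For $Y\in L^q_\loc$ with $q\in\{1,2\}$,
\[
\sup_{|y-x|\le k^2\e}|Y^\e(r,y)-Y(r,x)|\le K\e^{-n}\int_{|e|\le(k^2+1)\e}|Y(r,x+e)-Y(r,x)|\,de .
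\]
The right side tends to $0$ in $L^q(\cO_\rho)$ by continuity of translations. Taking $Y=a$ handles the term $a^\e$. Let $m_h$ denote the left side for $Y=(\nabla^2V,\nabla\Lambda)$, so that $m_h\to0$ in $L^2(\cO_\rho)$. Then $H^\e(r,y,v)-H(r,x,v)\to0$ in measure, uniformly in these $y$ and in bounded $v$.

By uniform concavity, the maximizer in the definition of $\varpi_h$ is bounded by $K(1+|\nabla\Lambda(r,x)|+m_h)$. Hence the maximum converges in measure, uniformly in $y$, to $\max_{v_2}H(r,x,\Theta_1,v_2)=H^*$. It is also bounded in absolute value by the uniformly integrable family $K(1+|\nabla\Lambda|^2+m_h^2)$. This proves the claim.

In the right inequality of \eqref{dpp}, replace $V$ by $V^\e$ at a cost $K\e^2$, and apply Lemma \ref{IW}(a). We get
\begin{equation}\label{key}
\delta\,\EE_t\int_t^\theta|\Theta_1(r,x)-u_1^{t,x}(r)|^2dr\le\frac{Kh}{k^2}+\EE_t\int_t^\theta(\Upsilon+\varpi_h)(r,x)\,dr .
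\end{equation}
Multiply by the $\cF_t$-measurable indicator of $\{\Upsilon(t,x)<0\}$ and apply $\cM_h$. To extend the last integral from $\theta$ to $t+h$, use \eqref{exit} and $|\Upsilon|\le L+(|\Upsilon|-L)^+$. Letting $h\to0$ gives
\[
0\le-\int_{\cO_\rho}\Upsilon^-+\frac{K(1+L)}{k^2}+\int_{\cO_\rho}(|\Upsilon|-L)^+\qquad\text{for every }L>0 .
\]
Let $k\to\infty$ and then $L\to\infty$. It follows that $\Upsilon\ge0$. Exchanging the players gives $\Upsilon\le0$.

Since $\Upsilon=0$, \eqref{key} now gives $\limsup_h\cM_h[\int_t^\theta|\Theta_1-u_1^{t,x}|^2dr]\le K/k^2$. Apply the Cauchy--Schwarz inequality on $(t,\theta]$ and, using \eqref{exit}, on $(\theta,t+h]$. This yields
\[
\limsup_{h\downarrow0}\cM_h\Big[\int_t^{t+h}|\Theta_1(r,x)-u_1^{t,x}(r)|\,dr\Big]\le K/k .
\]
The left side does not depend on $k$, so it vanishes. The second component is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
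Part (i) follows from Theorem \ref{decomp} and Lemmas \ref{ham} and \ref{ident}.

\emph{Proof of \textup{(ii)}.} Put $U_h(t,x)=h^{-1}\EE_t\int_t^{t+h}u^{t,x}(r)\,dr$. This field is adapted, Lipschitz in $x$, and right-continuous in $t$ in $L^2(\Omega)$. After a change on a $d\PP\,dt$-null set, it is predictable and continuous in $x$. By \eqref{local}, $U_h\to\Theta$ in $L^1_\loc$, where $U_h$ is extended by zero for $t>T-h$. Choose $h_j\downarrow0$ such that the convergence holds a.e. Redefine $\Theta(t,x)$ as $\lim_jU_{h_j}(t,x)$ wherever this limit exists, and as $0$ elsewhere.

Let $(X^*,u^*)$ be the saddle pair for any initial data. The restriction property and approximation by simple states give, for a.e.\ $s$,
\[
U_{h_j}(s,X^*(s-))=\EE_s\Big[h_j^{-1}\int_s^{s+h_j}u^*(r)\,dr\Big]\quad\text{a.s.}
\]
For a.e.\ $s$, the averages converge a.s.\ to $u^*(s)$. They are dominated by the Hardy--Littlewood maximal function of $u^*$, which lies in $L^2(d\PP\,ds)$. By conditional dominated convergence, the left side converges to $u^*(s)$. This proves (ii).

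\emph{Proof of \textup{(iii)}.} By symmetry it suffices to prove $\Phi\le V$. For $k\ge2/\delta$, let $V_k$ be the value of the game with $\Pi_1$ replaced by $\Pi_1\cap\{|v_1|\le k\}$ and $R$ replaced by $R+k^{-1}I$. Its saddle point $\hat u$ at $(t,x)$ satisfies $\|\hat u\|_{t,T}\le K|x|$, uniformly in $k$. Testing $\hat u_2$ against $u_1^{t,x}1_{\{|u_1^{t,x}|\le k\}}$ gives
\[
V_k(t,x)\le J(t,x;u_1^{t,x},\hat u_2)+K|x|\,\big\|u_1^{t,x}1_{\{|u_1^{t,x}|>k\}}\big\|_{t,T}+K|x|^2/k .
\]
Hence $\limsup_kV_k\le V$, and it remains to show that $w:=\Phi-V_k\le0$.

Let $\bar u_2$ attain $\overline V(t,x)$. Convexity in $u_1$ and $|\hat u_1|\le k$ give
\[
V_k(t,x)\ge J(t,x;\hat u_1,\bar u_2)\ge\overline V(t,x)-Kk|x| .
\]
Therefore $w\le Kk|x|$. By (i), $V_k$ is a strong solution for the modified game. Let $v_1(t,x)$ be the first component of its saddle selector, and let $v_2(t,x)$ be the second component of the selector of $\Phi$. Then $v\in L^2_\loc$, and the saddle inequalities give $\cA^v\Phi+\ell\ge0\ge\cA^vV_k+\ell+|v|^2/k$. Thus
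\begin{equation}\label{sub}
\cA^vw\ge|v|^2/k\quad\text{a.e.}
\end{equation}

For $|p|\le\beta$, set $\psi_p(t,x)=\beta e^{\lambda(T-t)}(1+|x|^2)+p\cdot x$ and $\cA^v\psi_p=\partial_t\psi_p+\cL^v\psi_p$. Lemma \ref{IW} also holds for $\psi_p$, by It\^o's formula. For a fixed large $\lambda$ and all small $\beta>0$,
\begin{equation}\label{psi}
\cA^v\psi_p\le\beta e^{\lambda(T-t)}\big[(K-\lambda)(1+|x|^2)+K|v|^2\big]\le|v|^2/k .
\end{equation}
Define
\[
m(t,p)=\max_x\,(w^\e-\psi_p)(t,x),\qquad \mu(t)=\EE\int_{\BB_\beta}m(t,p)\,dp .
\]
Since $w\le Kk|x|$, the maximum is attained in a ball $\BB_\rho$ that does not depend on $\e$. Let $\xi(t,p)$ be a measurable maximizer, $\cF_t$-measurable in $\omega$. We have $p=\nabla(w^\e-\psi_0)(t,\xi(t,p))$. So \eqref{cov} applies to $\xi(t,\cdot)$, with a constant independent of $\e$.

Using $\xi(t,p)$ as a competitor at a later time $s$ shows that $\mu(s)-\mu(t)\ge-\int_t^s\kappa_\e\,dr$ for some $\kappa_\e\in L^1(0,T)$. Hence $\mu$ is differentiable a.e., and $\mu(T)-\mu(t)\ge\int_t^T\mu'\,dr$.

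Next use as a competitor at time $t+h$ the state that starts from $\xi=\xi(t,p)$ with the constant control $v(t,\xi)1_{\{|v(t,\xi)|\le L\}}$. Apply Lemma \ref{IW}(b), and then let $L\to\infty$. The last step is justified because, for a.e.\ $t$, \eqref{cov} makes $v(t,\xi)$ square-integrable in $(\omega,p)$. With \eqref{sub}, \eqref{psi} and \eqref{cov}, we obtain for a.e.\ $t$
\[
\mu'(t)\ge\EE\int_{\BB_\beta}\cA^v(w^\e-\psi_p)(t,\xi(t,p))\,dp\ge-K\,\EE\int_{\BB_\rho}|\cA^vw^\e-\cA^vw|(t,x)\,dx .
\]
As $\e\to0$, the Hessians converge boundedly a.e., the drifts converge in $L^1_\loc$, and the gradients of the Brownian integrands converge in $L^2_\loc$. The other terms differ by $O(\e)(1+|v|)$. Since $v\in L^2_\loc$, the right side tends to $0$ in $L^1(0,T)$.

Now $w(T,\cdot)=0$ gives $\mu(T)\le0$, so $\limsup_{\e\to0}\mu(t)\le0$. On the other hand, $w(t,0)=0$ gives $m(t,p)\ge w(t,x)^+-K\e^2-K\beta(1+|x|^2)$ for each $x$. Hence $\EE\,w(t,x)^+\le K\beta(1+|x|^2)$. Letting $\beta\to0$ completes the proof.
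\end{proof}

\begin{corollary}\label{riccati}
Let Assumptions \ref{bdd} and \ref{ucc} hold.

\textup{(a)} Suppose that $n=d=1$, $S=0$ and the $\Pi_k$ are cones. Then $V=P_1(x^+)^2+P_2(x^-)^2$, and $(P_1,P_2)$ is a bounded solution of the indefinite extended Riccati system \textup{\cite[(4.1)]{TLX}}. Moreover $u^*=\Theta(\cdot,1)X^*(\cdot-)^++\Theta(\cdot,-1)X^*(\cdot-)^-$, where $\Theta(t,\pm1)$ is the saddle point of $H(t,\pm1,\cdot)$.

\textup{(b)} Suppose that $\Pi_k=\RR^{m_k}$. Then $V=x^\top Px$, where $P$ is bounded, $P(T)=G$, and
\[
dP=-\big(\hat Q-\hat S^\top\hat R^{-1}\hat S\big)dt+\sum_j\Lambda_j\,dW_j+\int_{U_0}\Gamma\,\widetilde N(dt,dz).
\]
Here $\Lambda_j$ and $\Gamma$ are square-integrable symmetric matrices, and $\hat Q,\hat S,\hat R$ are defined by $H=x^\top\hat Qx+2v^\top\hat Sx+v^\top\hat Rv$. We have $\hat R_{11}\succeq\frac\delta2I$, $\hat R_{22}\preceq-\frac\delta2I$ and $u^*=-\hat R^{-1}\hat SX^*(\cdot-)$.
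\end{corollary}

\begin{proof}
By uniqueness, $u^{t,x}$ is positively homogeneous in $x$ in case (a), and linear in $x$ in case (b). So $V(t,\cdot)$ lies in the indicated finite-dimensional space. Test \eqref{field} against functions that annihilate this space. This shows that $a,\Lambda,\Gamma$ lie in it as well. The fields $U_h$ are homogeneous, respectively linear, in $x$. Hence, for a.e.\ $(\omega,t)$, the equation and the identification of $\Theta$ hold at every $x\ne0$, and $\Theta(t,0)=0$.

In case (a), take $x=1$ for $k=1$ and $x=-1$ for $k=2$. Substitution gives $H(t,x,v)=(2A+C^2)P_k+2C\Lambda_k+Q+H_k(v)$, where $H_k$ is the Hamiltonian of \cite{TLX}. In case (b), the signs of the diagonal blocks make $\hat R$ invertible, and the saddle point is $-\hat R^{-1}\hat Sx$.
\end{proof}

\section{It\^o decomposition of the value field}

\begin{theorem}\label{decomp}
Under Assumptions \ref{bdd} and \ref{ucc}, $V$ has a modification that is an It\^o field, and \eqref{slide} holds.
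\end{theorem}

We need three auxiliary results. Throughout, dyadic times are those of the form $kT2^{-j}$.

\begin{lemma}\label{leg}
Let $g$ be an adapted $\cC_K$-valued process with $\nabla^2g\succeq2\eta I$, where $\eta>0$. Suppose that for all $t<s$ and bounded $\cF_t$-measurable $\xi$, some control $u$ satisfies
\begin{equation}\label{hyp}
g(t,\xi)\ge\EE_tg(s,X(s))+c\|u\|_{t,s}^2-K(s-t)|\xi|^2 .
\end{equation}
Then, with new constants, the Legendre transform $f(t,p)=\max_x\{p\cdot x-g(t,x)\}$ satisfies
\begin{equation}\label{subm}
\EE_tf(s,p)-f(t,p)+K(s-t)|p|^2\ge c\,\EE_t|\nabla f(s,p)-\nabla f(t,p)|^2 .
\end{equation}
In particular, $f(t,p)+Kt|p|^2$ is a bounded submartingale for each $p$.
\end{lemma}

\begin{proof}
Take $\xi=\nabla f(t,p)$. Then $|\xi|\le K|p|$ and $f(t,p)=p\cdot\xi-g(t,\xi)$. By strong convexity,
\[
f(s,p)\ge p\cdot X(s)-g(s,X(s))+\eta|X(s)-\nabla f(s,p)|^2 .
\]
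Together with \eqref{hyp}, this gives
\[
\EE_tf(s,p)-f(t,p)\ge p\cdot(\EE_tX(s)-\xi)+c\|u\|_{t,s}^2-K(s-t)|p|^2+\eta\,\EE_t|X(s)-\nabla f(s,p)|^2 .
\]
By \eqref{sde} and Young's inequality, the first two terms on the right are at least $c'\,\EE_t|X(s)-\xi|^2-K(s-t)|p|^2$ for some $c'>0$. The triangle inequality now gives \eqref{subm}.
\end{proof}

The next lemma is close to the results of \cite{DWXZ}. We include a proof for completeness.

\begin{lemma}\label{Pito}
Each $P\in\{\oP,\uP\}$ has a c\`adl\`ag modification with no jumps at predictable times. There is $\kappa\in L^1(d\PP\,dt)$, with $\kappa\ge1$, such that
\begin{equation}\label{kappa}
|\EE_tP(s)-P(t)|+\EE_t|P(s)-P(t)|^2\le\EE_t\int_t^s\kappa\,dr .
\end{equation}
\end{lemma}

\begin{proof}
We treat $P=\oP$; the same proof applies to $-\uP$. For large $k$, \eqref{bar} shows that $g=P+kI$ satisfies \eqref{hyp} with $u=0$. By Lemma \ref{leg}, $(P+kI)^{-1}+KtI$ is a bounded matrix submartingale. So $P$ has one-sided limits along dyadic times. Lemma \ref{step}, applied to the game that defines $P$, gives
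\begin{equation}\label{Pstep}
|P(t)-\EE_tP(s)|\le K\big(s-t+\Var_tP(s)\big).
\end{equation}
Let $s\downarrow t$. Since $P(t+)$ is $\cF_t$-measurable, the variance tends to $0$, and $P(t)=P(t+)$ a.s. Thus $P(t+)$ is a c\`adl\`ag modification.

Let $\tau>0$ be predictable. Martingales do not jump at $\tau$. For dyadic $s$, letting $t\uparrow\tau$ in \eqref{Pstep} therefore gives
\[
|P(\tau-)-\EE_\tau P(s)|\le K\big(s-\tau+\Var_\tau P(s)\big)\quad\text{on }\{\tau\le s\}.
\]
Approximating $\tau$ from above by dyadic times yields $P(\tau-)=P(\tau)$.

The compensator and the quadratic variation of a bounded submartingale have moments of all orders. By It\^o's formula, $P=M+Y$, where $M$ is a square-integrable martingale and $Y$ is predictable with square-integrable variation. By the previous paragraph, $Y$ is continuous. Sum \eqref{Pstep} over partitions of $[t,s]$ with mesh tending to $0$. The squared increments of $Y$ disappear in the limit, so
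\[
|\EE_t(Y(s)-Y(t))|\le K\,\EE_t\big(s-t+\langle M\rangle_s-\langle M\rangle_t\big).
\]
Thus the processes $K(t+\langle M\rangle_t)\pm Y_{ij}(t)$ are continuous submartingales of finite variation, hence nondecreasing. So $Y$ is absolutely continuous. It\^o's formula for $|P(\cdot)-P(t)|^2$ now gives \eqref{kappa}.
\end{proof}

\begin{lemma}\label{HS}
Let $Y$ be an adapted field that is bounded on bounded sets. Suppose that $\langle Y,\varphi\rangle$ is a martingale plus a continuous finite-variation process for each test function $\varphi$. Suppose also that, for every $\rho$, the sums $\sum_k\EE\|Y(t_{k+1})-Y(t_k)\|_{L^2(\BB_\rho)}^2$ are bounded over uniform dyadic partitions. Then there is a $\mathbb K$-valued $Z\in L^2_\loc$ such that the martingale part of $\langle Y,\varphi\rangle$ has integrand $\langle Z,\varphi\rangle$.
\end{lemma}

\begin{proof}
The quadratic variation of $\langle Y,\varphi\rangle$ is that of its martingale part. By Fatou's lemma this martingale is square-integrable, and its integrand $\mathcal T\varphi$ satisfies
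\[
\EE\int_0^T|\mathcal T\varphi|^2_{\mathbb K}\,dt\le\liminf\sum_k\EE\langle Y(t_{k+1})-Y(t_k),\varphi\rangle^2 .
\]
So $\mathcal T$ extends to a bounded operator on $L^2(\BB_\rho)$. Sum the inequality over an orthonormal basis of test functions. By Fatou's lemma and Parseval's identity, $\mathcal T$ is Hilbert--Schmidt, and hence has a square-integrable predictable kernel. The kernels for different $\rho$ are consistent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decomp}]
\emph{Step 1: two submartingales.} For $\eta>0$, set
\[
g_1=V-\uP+\eta|x|^2,\qquad g_2=\oP-V+\eta|x|^2,\qquad \Delta=\oP-\uP+2\eta I .
\]
Then $g_1+g_2=\Delta$, and $2\eta I\preceq\nabla^2g_i\preceq2\Delta-2\eta I$ by Lemma \ref{sand}. Take $u=(0,u_2^{t,\xi})$. The right inequality of \eqref{dpp} and the first inequality of \eqref{bar} give
\[
(\oP-V)(t,\xi)\ge\EE_t(\oP-V)(s,X(s))+\tfrac\delta2\|u\|_{t,s}^2 .
\]
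By \eqref{sde}, $\EE_t|X(s)|^2-|\xi|^2\le K((s-t)|\xi|^2+\|u\|_{t,s}^2)$. So $g_2$ satisfies \eqref{hyp} when $\eta$ is small. The same holds for $g_1$, with $u=(u_1^{t,\xi},0)$. Fix such an $\eta$. Both Legendre transforms $f_1,f_2$ then satisfy \eqref{subm}.

\emph{Step 2: path regularity.} For rational $p$, the processes $f_i(\cdot,p)$ have one-sided limits along dyadic times. The set $\cC_K$ is compact, and the Legendre transform is a homeomorphism between the relevant sets of uniformly convex functions. So $g_i$ and $V$ have one-sided limits in $\cC_K$.

By \eqref{subm}, $f_i(t)\le f_i(t+)$ a.s. Hence $g_i(t)\ge g_i(t+)$ for both $i=1$ and $i=2$. The sum $g_1+g_2=\Delta$ is right-continuous, so both inequalities are equalities. Thus $V(t+)$ is a c\`adl\`ag modification, which we use from now on.

At a predictable time $\tau$, the Doob--Meyer decomposition gives $f_i(\tau-)\le f_i(\tau)$. Since $\Delta$ does not jump at $\tau$, the same argument gives equality. Consequently, the compensators of $f_i(\cdot,p)$, and of its averages in $p$, are continuous.

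Summing \eqref{subm} over a partition shows that Lemma \ref{HS} applies to each component of $\nabla f_1$. Let $Z\in L^2_\loc$ be the resulting integrand. Then $\nabla f_1^\e(\cdot,p)$ has martingale integrand $Z^\e(\cdot,p)$. Its finite-variation part is continuous. For fixed $\e$, the variation of that part is bounded in $L^2(\Omega)$, locally uniformly in $p$. To see this, split the components of $\nabla\chi_\e$ into positive and negative parts, which gives differences of bounded submartingales.

\emph{Step 3: uniform integrability.} Let $t_k=kh$ be a uniform dyadic partition. For $t\in(t_k,t_{k+1}]$, put
\[
\alpha_h(t,q)=h^{-1}\big(\EE_{t_k}f_2(t_{k+1},q)-f_2(t_k,q)\big)+K|q|^2\ge0 ,
\]
with $K$ as in \eqref{subm}. By telescoping, $(\alpha_h)$ is bounded in $L^1(\cO_\rho)$. We prove that it is uniformly integrable. In this step the constants may depend on $\rho$, but not on $\e$ or $h$.

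Let $\Xi(t,y)=\frac14y^\top\Delta(t)^{-1}y$. Writing $g_1$ as the conjugate of $f_1$ and exchanging the two suprema gives the formula for the conjugate of a difference \cite{HU}:
\[
f_2(t,q)=\sup_x\{q\cdot x-\Delta(t)[x]+g_1(t,x)\}=\sup_p\{\Xi(t,p+q)-f_1(t,p)\}.
\]
Define $\hat f$ by the last expression with $f_1^\e$ in place of $f_1$. Then $|\hat f-f_2|\le K\e^2$. The maximand is uniformly concave, since
\[
\nabla^2f_1^\e\succeq(2\Delta-2\eta I)^{-1}\succeq(2\Delta)^{-1}+cI=\nabla^2\Xi+cI .
\]
Its maximizer $\pi(t,q)$ satisfies $q=2\Delta\nabla f_1^\e(t,\pi)-\pi$ and $|\pi|\le K(1+|q|)$. So \eqref{cov} applies to $\pi(t,\cdot):\BB_\rho\to\BB_{\rho'}$, uniformly in $\omega,t,\e$.

Let $r<r'$ and $\pi=\pi(r,q)$. Uniform concavity at time $r'$ gives
\[
\hat f(r',q)\le\Xi(r',\pi+q)-f_1^\e(r',\pi)+K\big|\nabla\Xi(r',\pi+q)-\nabla f_1^\e(r',\pi)\big|^2 .
\]
The gradient in the last term vanishes when $r'$ is replaced by $r$. By Taylor's formula, \eqref{kappa} holds for $\Delta^{-1}$ up to a constant factor. By \eqref{subm} for $f_1$, we have $\EE_rf_1^\e(r',\pi)\ge f_1^\e(r,\pi)-K(r'-r)$. Therefore
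\begin{equation}\label{up}
\EE_r\hat f(r',q)-\hat f(r,q)\le K\,\EE_r\int_r^{r'}\kappa\,dt+K\,\EE_r|\nabla f_1^\e(r',\pi)-\nabla f_1^\e(r,\pi)|^2 .
\end{equation}
By Step 2, for a partition $(r_j)$ and any $L>0$,
\begin{equation}\label{trunc}
\EE_{r_j}|\nabla f_1^\e(r_{j+1},p)-\nabla f_1^\e(r_j,p)|^2\le2L(r_{j+1}-r_j)+2\,\EE_{r_j}\int_{r_j}^{r_{j+1}}\big(|Z^\e(t,p)|^2-L\big)^+dt+o_j(p).
\end{equation}
Here $o_j\ge0$ comes from the squared increment of the continuous finite-variation part. For fixed $\e$, the sum $\sum_j\EE\int_{\BB_{\rho'}}o_j\,dp$ tends to $0$ with the mesh.

Now let $\cS=\{\alpha_h>\lambda\}\cap\cO_\rho$. On $(t_k,t_{k+1}]$, the indicator of $\cS$ is constant in time and $\cF_{t_k}$-measurable. In $\int_\cS\alpha_h$, replace $f_2$ by $\hat f$ at a cost $K\e^2/h$. Split each increment of $\hat f$ along a finer partition $(r_j)$, and apply \eqref{up} and \eqref{trunc}. For the last two terms of \eqref{trunc}, drop the indicator and use \eqref{cov}. As the mesh of $(r_j)$ tends to $0$, we obtain
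\[
\int_\cS\alpha_h\le\frac{K\e^2}h+K\int_\cS(\kappa+L)+K\int_{\cO_{\rho'}}(|Z^\e|^2-L)^+ .
\]
Since $Z^\e\to Z$ in $L^2_\loc$, letting $\e\to0$ gives
\[
\int_{\cS}\alpha_h\le K\int_{\cS}(\kappa+L)+K\int_{\cO_{\rho'}}(|Z|^2-L)^+ .
\]
The measure of $\cS$ is at most $K/\lambda$, uniformly in $h$. Letting $\lambda\to\infty$ and then $L\to\infty$ proves uniform integrability.

\emph{Step 4: the drift of $V$.} Let $q=\nabla g_2(t,x)$. Then $x=\nabla f_2(t,q)$, and
\[
|\nabla g_2(s,x)-q|=|\nabla g_2(s,x)-\nabla g_2(s,\nabla f_2(s,q))|\le K|\nabla f_2(t,q)-\nabla f_2(s,q)| .
\]
By \eqref{subm} and \eqref{kappa},
\begin{equation}\label{back}
\EE_t|\nabla V(s,x)-\nabla V(t,x)|^2\le K|x|^2\,\EE_t\int_t^s\kappa\,dr+K\big[\EE_tf_2(s,q)-f_2(t,q)+K(s-t)|q|^2\big].
\end{equation}
The bracket is nonnegative, and \eqref{cov} applies to $x\mapsto q$. Take $s=t+h$, change variables, and integrate in $t$. The terms in $f_2$ telescope, which proves \eqref{slide}.

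For $t\in(t_k,t_{k+1}]$, define
\[
e_h=h^{-1}\EE_{t_k}|\nabla V(t_{k+1},x)-\nabla V(t_k,x)|^2,\qquad a_h=h^{-1}\big(V(t_k,x)-\EE_{t_k}V(t_{k+1},x)\big).
\]
The averages $h^{-1}\EE_{t_k}\int_{t_k}^{t_{k+1}}\kappa\,dr$ are conditional expectations of $\kappa$ on $\Omega\times[0,T]$, so they are uniformly integrable. By \eqref{back}, \eqref{cov} and Step 3, $(e_h)$ is uniformly integrable on each $\cO_\rho$. By Lemma \ref{step}, so is $(a_h)$.

By the Dunford--Pettis theorem, a subsequence of $(a_h)$ converges weakly in every $L^1(\cO_\rho)$ to a predictable field $a$. For dyadic $t<s$ and small $h$, we have $\EE_t\langle V(t)-V(s),\varphi\rangle=\EE_t\int_t^s\langle a_h,\varphi\rangle\,dr$. Passing to the limit and using right-continuity shows that $\langle V(t),\varphi\rangle+\int_0^t\langle a,\varphi\rangle\,dr$ is a martingale.

\emph{Step 5: the martingale part of $V$.} Expanding the squares gives
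\[
\sum_k\EE|V(t_{k+1},x)-V(t_k,x)|^2\le K|x|^4+K|x|^2\,\EE\int_0^T|a_h(t,x)|\,dt .
\]
With the bound on $e_h$, this shows that Lemma \ref{HS} applies to both $V$ and $\nabla V$. Let $(\Lambda,\Gamma)$ be the integrand of $V$. Testing against derivatives of test functions shows that the integrand of $\nabla V$ is its weak gradient. So \eqref{field} holds, and $\Lambda,\nabla\Lambda\in L^2_\loc$.

At each atom $(\tau,z)$ of $N$, we have $V(\tau-)+\Gamma(\tau,z)=V(\tau)\in\cC_K$. By the compensation formula, as in \cite[Remark 4.1]{TLX}, $V(t-)+\Gamma(t,z)\in\cC_K$ for $d\PP\,dt\,\nu(dz)$-a.e.\ $(\omega,t,z)$. Setting $\Gamma=0$ on the exceptional set completes the proof.
\end{proof}

\section{Classical solutions and closed-loop saddle points}

The Legendre transform also removes the nonconvexity that obstructs classical regularity. We use the following form of the Evans--Krylov theorem \cite{Kr,Wa}.
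\begin{quote}
Let $\mathsf F(t,p,M)$ be concave and uniformly elliptic in the symmetric matrix $M$, and H\"older continuous in $(t,p)$ uniformly in $M$. Suppose that $\partial_tf$ and $\nabla^2f$ are bounded and that $\partial_tf+\mathsf F(t,p,\nabla^2f)=0$ a.e.\ in a cylinder $[t_0,t_1)\times O$. Then $\partial_tf$ and $\nabla^2f$ are locally H\"older continuous there.
\end{quote}
Such an $f$ is a viscosity solution by \cite{CKS}, so the interior estimates of \cite{Wa} apply to it.

The next theorem is independent of the previous sections. It requires no convexity in the action of the minimizer.

\begin{theorem}\label{EK}
Let $\mathsf I=[t_0,t_1)$, let $O\subseteq\RR^n$ be open, let $\mathcal V_1$ be a nonempty set, and let $\mathcal V_2$ be a nonempty convex set. Let $\sigma_j(t,x,v)$ and $q(t,x,v)$ be bounded on $\mathsf I\times O\times\mathcal V_1\times\mathcal V_2$, and H\"older continuous in $(t,x)$ uniformly in $v$. Suppose that, for some $\lambda>0$ and some symmetric matrix $M_0$,
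\[
\sum_j\sigma_j\sigma_j^\top\succeq\lambda I,\qquad \sigma_j\text{ is affine in }v_2,\qquad q+\tfrac12\sum_j\sigma_j^\top M_0\sigma_j\text{ is concave in }v_2 .
\]
Let $\varphi$ be locally Lipschitz on $\mathsf I\times\RR^n$, with $-\lambda^{-1}I\preceq\nabla^2\varphi(t,\cdot)\preceq M_0-\lambda I$ in the sense of distributions. If
\[
\partial_t\varphi+\inf_{v_1\in\mathcal V_1}\sup_{v_2\in\mathcal V_2}\Big\{q+\tfrac12\sum_j\sigma_j^\top\nabla^2\varphi\,\sigma_j\Big\}=0\quad\text{a.e.\ in }\mathsf I\times O,
\]
then $\partial_t\varphi$ and $\nabla^2\varphi$ are locally H\"older continuous in $\mathsf I\times O$.
\end{theorem}

\begin{proof}
Put $g=\frac12x^\top M_0x-\varphi$, and let $f$ be its Legendre transform in $x$. Both functions are locally Lipschitz in $t$ and have bounded Hessians. By interpolation, their gradients are locally $\frac12$-H\"older in $t$. The map $(t,x)\mapsto(t,\nabla g(t,x))$ is a homeomorphism of $\mathsf I\times\RR^n$. It is bi-Lipschitz in $x$ for each $t$, so it preserves null sets.

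At $p=\nabla g(t,x)$ we have $\nabla^2f=(\nabla^2g)^{-1}$ a.e. Also $f(s,p)+g(s,x)\ge p\cdot x$, with equality at $s=t$, so $\partial_tf=-\partial_tg=\partial_t\varphi$ a.e. Thus $\partial_tf+\mathsf F_0(t,p,\nabla^2f)=0$ a.e.\ on the image of $\mathsf I\times O$, where
\[
\mathsf F_0(t,p,M)=\inf_{v_1}\sup_{v_2}\Big\{q+\tfrac12\sum_j\sigma_j^\top M_0\sigma_j-\tfrac12\sum_j\sigma_j^\top M^{-1}\sigma_j\Big\}(t,\nabla f(t,p),v).
\]
The Hessian of $f$ stays in a compact convex set $\mathcal N=\{cI\preceq M\preceq KI\}$.

The function $\sigma^\top M^{-1}\sigma=\sup_y(2y\cdot\sigma-y^\top My)$ is jointly convex in $(\sigma,M)$. So the expression in braces is jointly concave in $(v_2,M)$. Its supremum over the convex set $\mathcal V_2$ is concave in $M$, and the infimum over $v_1$ preserves concavity. Hence $\mathsf F_0$ is concave on $\mathcal N$.

The $M$-derivative of the expression in braces is $\frac12M^{-1}(\sum_j\sigma_j\sigma_j^\top)M^{-1}$. It lies between $c'I$ and $I/c'$ for some $c'>0$. Therefore $\mathsf F_0(M)-\mathsf F_0(M')\ge\mathcal P^-(M-M')$ on $\mathcal N$, where $\mathcal P^-(Y)=\min\{\tr(\mathsf AY):c'I\preceq\mathsf A\preceq I/c'\}$. For all symmetric $M$, define
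\[
\mathsf F(t,p,M)=\max_{M'\in\mathcal N}\{\mathsf F_0(t,p,M')+\mathcal P^-(M-M')\}.
\]
This operator equals $\mathsf F_0$ on $\mathcal N$. It is concave and uniformly elliptic, and it is locally H\"older in $(t,p)$ uniformly in $M$. So $\partial_tf$ and $\nabla^2f$ are locally H\"older. The identities $\partial_t\varphi=\partial_tf(t,\nabla g)$ and $\nabla^2\varphi=M_0-\nabla^2f(t,\nabla g)^{-1}$ finish the proof.
\end{proof}

We return to the game.

\begin{assume}\label{nd}
The coefficients are deterministic and H\"older continuous in $t$, uniformly in $z$. The sets $\Pi_k$ are cones. For $t<T$, $x\ne0$ and $v\in\Pi$, the vectors $\sigma_j(t,x,v)$ span $\RR^n$.
\end{assume}

For example, the spanning condition holds if $n^2$ of the Brownian components have $D_j=0$ and have as $C_j$ nonzero multiples of the $n^2$ matrix units. The other components may be controlled arbitrarily.

\begin{theorem}\label{closed}
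Let Assumptions \ref{bdd}, \ref{ucc} and \ref{nd} hold. Then $V$ is deterministic, and $\partial_tV$ and $\nabla^2V$ are locally H\"older continuous on $[0,T)\times(\RR^n\setminus\{0\})$. The saddle point $\Theta$ of $H_V$, extended by $\Theta(t,0)=0$, satisfies $|\Theta|\le K|x|$. It is globally Lipschitz in $x$, uniformly for $t\le T'$, for each $T'<T$. If either player uses this feedback against any admissible control, the state equation has a unique solution, the resulting control is admissible, and
\begin{equation}\label{cl}
J\big(t,x;\Theta_1(\cdot,X(\cdot-)),u_2\big)\le V(t,x)\le J\big(t,x;u_1,\Theta_2(\cdot,X(\cdot-))\big).
\end{equation}
If both players use it, the unique outcome is $u^{t,x}$.
\end{theorem}

\begin{proof}
Solve the game from $(t,x)$ in the filtration generated by the increments of the noise after $t$. The solution of the linear adjoint equation, and hence the gradient of the cost, is adapted to that filtration. The variational inequality holds pointwise, so it also holds against all of $\cU_1\times\cU_2$. Thus $u^{t,x}$ is independent of $\cF_t$, and $V$ is deterministic. The same is true of $\oP$ and $\uP$. It follows that $\Lambda=\Gamma=0$ and $|\Theta|\le K|x|$. By Lemma \ref{step}, $|\partial_tV|\le K|x|^2$, and $\oP,\uP$ are Lipschitz.

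Write $H_V(t,x,v)=\cH(t,x,\nabla^2V,v)$, where $\cH(t,x,M,v)=q+\frac12\sum_j\sigma_j^\top M\sigma_j$ and
\[
q(t,x,v)=\ell+b\cdot\nabla V+\int_{U_0}\big[V(t,x+\gamma)-V(t,x)-\gamma\cdot\nabla V(t,x)\big]\nu(dz).
\]
The function $q$ is locally H\"older. In \eqref{bar}, take $\xi=0$ and a constant control $v=(0,v_2)$. Dividing by $s-t$ and letting $s\downarrow t$ gives
\[
v^\top\Big(R+\sum_jD_j^\top\oP D_j+\int_{U_0}F^\top\oP F\,\nu(dz)\Big)v\le-\tfrac\delta2|v_2|^2 .
\]
The symmetric inequality holds for $\uP$.

Fix $t_*<T$ and $x_*\ne0$. Put $M_+=2\oP(t_*)+2\lambda I$ and $M_-=2\uP(t_*)-2\lambda I$, with $\lambda>0$ small. For $t$ near $t_*$, Lemma \ref{sand} gives $M_-+\lambda I\preceq\nabla^2V\preceq M_+-\lambda I$. The last display and the concavity of $V-\oP$ show that $\cH$ is uniformly concave in $v_2$ when $M_-\preceq M\preceq M_+$. Likewise, it is uniformly convex in $v_1$.

By strong monotonicity, the saddle point $\hat v(t,x,M)$ of $\cH$ is locally bounded, Lipschitz in $(x,M)$, and H\"older in $t$. Near $(t_*,x_*)$ we may therefore intersect the $\Pi_k$ with a large closed ball without changing the saddle value $\cH^*(t,x,M)$. On this compact set the ellipticity is uniform. Theorem \ref{EK}, with $M_0=M_+$, gives the H\"older continuity of $\partial_tV$ and $\nabla^2V$.

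By the envelope theorem, $\cH^*$ is $C^1$ in $(x,M)$ near this point, and its derivatives are those of $\cH$ at $\hat v$. They involve only the coefficients, $\nabla V$ and $\nabla^2V(t,x)$, so they are H\"older. The spatial difference quotients of $V$ therefore solve linear uniformly parabolic equations with uniformly H\"older data. Interior Schauder estimates bound their Hessians. So $\nabla^2V$, and with it $\Theta=\hat v(t,x,\nabla^2V)$, is locally Lipschitz in $x\ne0$. Since $\Theta(t,\cdot)$ is positively homogeneous of degree one, compactness of the sphere gives the global Lipschitz bound for $t\le T'$. Together with $|\Theta|\le K|x|$, this gives well-posedness and admissibility up to time $T$.

Let $u=(\Theta_1(\cdot,X(\cdot-)),u_2)$. Lemma \ref{IW}(a) and localization give
\[
J(t,x;u)-V(t,x)\le K\e^2+\EE_t\int_t^T\big(H^\e(r,X,u)-a^\e(r,X)\big)dr .
\]
The integrand is bounded by $K(1+|X|^2+|u|^2)$. Where $X\ne0$, it converges to $H-H^*\le0$ as $\e\to0$. Where $X=0$, we have $u_1=0$, $H^\e(r,0,0)=0$, $\nabla_vH^\e(r,0,0)=O(\e)$ and $a^\e(r,0)=O(\e^2)$. So its upper limit is nonpositive there too, by concavity in $v_2$. Fatou's lemma gives the left inequality in \eqref{cl}. The right one is symmetric.

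Finally, take $u_2=u_2^{t,x}$ in \eqref{cl} and compare with \eqref{dpp} for $\theta=T$. This shows that the feedback of Player 1 produces $u_1^{t,x}$. The same holds for Player 2. Hence the saddle state solves the closed-loop equation, whose solution is unique.
\end{proof}

\end{document}
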